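# ON THE ORIGIN OF EXPERT ADDITIVITY IN MIXTURE-OF-EXPERTS MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In pretrained Mixture-of-Experts (MoE) language models, the loss effects of deleting experts nearly add up, although a deep nonlinear network separates the experts from the loss. The available theory derives this for one linear layer by assuming orthogonal teachers. We show that optimality can force additivity without that assumption. First, we consider nonlinear experts, a top-$k$ router and an arbitrary downstream network, jointly fitted to a large population of correlated teachers with a penalty on the size of expert contributions. As the number of experts grows, every near-minimizer is additive for all sets of deleted experts at once, up to an error that vanishes with the penalty. For high-dimensional Gaussian teachers, the error vanishes at every fixed positive penalty. Second, we identify the mechanism. A near-optimal loss makes the routing choices nearly independent, and under such routing every interaction costs extra norm. Neither ingredient suffices alone. Finally, we remove the penalty in a single top-$k$ layer with isotropic Gaussian targets. If the experts are wide enough, every global minimizer has exactly orthogonal outputs and zero interaction. This can fail for experts of width one.

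## 1 INTRODUCTION

A sparse MoE layer sends each input to $k$ of its $N$ experts and adds their weighted outputs. Anonymous (2026) deleted single experts and pairs of experts in six language models and found that the resulting loss changes are close to additive. They also proved that a single layer of linear experts with full softmax routing, started near orthogonal teachers, converges to those teachers and so becomes additive.

That theorem leaves two things unexplained. The orthogonality it recovers is placed in the data by assumption. Moreover, as its authors point out, orthogonal outputs do not imply additivity once a nonlinear network follows the layer. They leave intermediate layers, nonlinear experts and top-$k$ routing open. This raises the following question.

*Does fitting the data well force experts to be additive, even when the teachers overlap and the downstream network is free to couple them?*

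First, we answer this question for an MoE layer followed by an arbitrary trained network, when there are far more domains than experts. We penalize the squared norms of the contributions, scaled by the Lipschitz constant of the downstream network. The penalty contains no term that compares two experts. Nevertheless, every near-minimizer is nearly additive under all $2^N$ knockouts, and its co-active experts are nearly orthogonal (Section 3.1). We use no Taylor expansion, and each expert may carry a constant share of the output.

Second, we explain why. A router that uses its full capacity pairs each expert with many different partners. A downstream network then pays more than once for any part of its output that depends on several experts, so a model of near-minimal norm contains almost no such part. The same constraint determines the network on knocked-out hidden states, which do not enter the training loss (Section 3.2). Examples show that additivity fails if either ingredient is removed (Section 3.3).

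Finally, we ask whether the loss alone can produce exact orthogonality. For a single layer with wide experts and isotropic targets it does, for every $k<N$ (Section 4.1). Symmetry does not explain this, because nearly parallel experts can beat orthogonal ones at width one (Section 4.2).

Our results describe minimizers and near-minimizers under squared loss. They do not show that gradient descent reaches them.

## 2 BACKGROUND AND RELATED WORK

Expert interactions matter for pruning, where pairwise terms can improve on single-expert scores (Tseng et al., 2026), and for the geometry of routing (Tian et al., 2026). Huang et al. (2026) expand the loss in small expert perturbations, assuming smoothness and positive routing margins. Other work imposes orthogonality through a dedicated penalty (Guo et al., 2025; Qiao & Mahdavi, 2026), or assumes it and deduces that top-$k$ selection is optimal (Su & Liu, 2026). MoE learning theory studies the recovery of planted structure (Chen et al., 2022; Kawata et al., 2025; Candocia et al., 2026). The closest result is Theorem 4.1 of Anonymous (2026). In our settings there are no planted experts to recover.

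Section 3 treats a route as a lossy description of a teacher and uses rate–distortion theory (Berger, 1971). It is known that some additive codes are optimal (Venkataramanan et al., 2014), and that optimal source codes produce nearly uniform output (Visweswariah et al., 1998). We show that every near-optimal code of near-minimal norm is additive, whatever its decoder. For independent variables, the extra cost of interactions is the content of the Efron–Stein inequality (Efron & Stein, 1981). Routing choices can be far from independent in total variation, so we combine two other tools. One is dual total correlation (Han, 1978; Austin, 2018), whose link to Gibbs sampling appears in Verdú & Weissman (2008). The other is the projection argument behind the non-commutative union bound of Sen (2012).

Section 4 leaves hidden activations unconstrained, as in analyses of neural collapse (Mixon et al., 2022). For $k=1$, optimality of orthogonal experts follows from the Gaussian correlation inequality (Royen, 2014), but then no two experts are active together. For larger $k$ we combine a local expansion with Gaussian comparison methods (Chatterjee, 2005; Nourdin et al., 2014).

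## 3 EXPERT INTERACTIONS THROUGH A NONLINEAR DOWNSTREAM NETWORK

**Model.** Tokens $x$ have a fixed distribution. For vector-valued functions of $x$, write $\langle u,v\rangle=\mathbb E_x[u(x)^\top v(x)]$ and $|u|^2=\langle u,u\rangle$. A *domain* is a random draw of a teacher function $T$. The symbol $\mathbb E$ averages over domains, and $\|u\|^2=\mathbb E|u|^2$.

The experts $F_1,\dots,F_N$ are arbitrary square-integrable functions with a common output dimension of any size. The router is an arbitrary function of the domain. It returns a *route* $Z=(Z_1,\dots,Z_k)$, where $Z_i=(e_i,s_i)$ names one of $k$ distinct experts and its gate value. Gates have finite precision: they lie in a set $\mathcal G$ of size $N^{o(1)}$ that contains a nonzero number. The prediction is $\Psi(h)$, where

$$h=\sum_{i=1}^k g_i,\qquad g_i=s_iF_{e_i}.$$

The downstream network $\Psi$ is any map from hidden functions to output functions. It may read $x$, so it includes the residual stream, shared experts and any number of later layers. It receives information about the domain only through $h$.

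**Interaction.** For $A\subseteq[k]$, let $g_A=\sum_{i\in A}g_i$. Knocking out $A$ changes the loss of a domain by

$$\delta_A=\tfrac12|T-\Psi(h-g_A)|^2-\tfrac12|T-\Psi(h)|^2 .$$

We measure non-additivity and output alignment by

$$\mathcal I_{\rm all}=\frac{\mathbb E\max_A\big|\delta_A-\sum_{i\in A}\delta_i\big|}{\mathbb E\sum_i|\delta_i|},\qquad \mathcal C=\frac{\sum_{i<j}\mathbb E|\langle g_i,g_j\rangle|}{\mathcal E},\qquad \mathcal E=\sum_i\|g_i\|^2. \tag{3.1}$$

Any set of deleted experts acts on a domain through its intersection with the route, so $\mathcal I_{\rm all}$ covers all $2^N$ knockouts. The normalized pairwise interaction of Anonymous (2026) is at most $\binom k2\mathcal I_{\rm all}/(N-1)$. The factor $1/(N-1)$ reflects only that most pairs are not co-active, and $\mathcal I_{\rm all}$ gives no credit for this.

**Objective.** Let $L$ be the Lipschitz constant of $\Psi$ on the finite set of hidden states produced by routes of positive probability and by their knockouts. It is finite even if later layers route discontinuously. Experts, router and downstream network are chosen jointly to minimize

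$$J_\lambda=\mathbb E|T-\Psi(h)|^2+\lambda L^2\mathcal E. \tag{3.2}$$

The factor $L^2$ stops the model from evading the penalty by shrinking the experts and amplifying them later. For linear experts and isotropic tokens, $\mathcal E$ is weight decay weighted by expert usage.

**Assumption 3.1** (Many independent skills)**.** *The teacher is $T=\bar T+Y$ with $Y=U(\xi_1,\dots,\xi_n)$ and $n\ge\log N$. Here $\bar T$ is any fixed function and $U$ is a linear isometry from $\mathbb R^{pn}$ into the output functions. The $\xi_a$ are independent copies of a centered sub-Gaussian vector $\xi\in\mathbb R^p$, whose law has no atoms and does not depend on $N$.*

Examples are linear teachers with independent, identically distributed rows, and nonlinear teachers with such coefficients in an orthonormal basis. The covariance of $\xi$ is arbitrary. Different teachers may have the same output space, and a large $\bar T$ makes their cosine similarity close to one.

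### 3.1 Efficient Models Are Additive at Every Order

A route carries about $R=k\log N$ nats. Let $\mathsf D(b)=\inf\{\mathbb E|\xi-\hat\xi|^2: I(\xi;\hat\xi)\le b\}$ be the distortion–rate function of $\xi$. Then

$$\Gamma(t)=n\big(\mathbb E|\xi|^2-\mathsf D(t/n)\big)$$

bounds the reduction in squared error that $t$ nats can buy. Call a sequence of models *efficient* if, as $N\to\infty$,

$$J_\lambda\le\|Y\|^2-\frac{\Gamma(R)}{1+\lambda}+o(R). \tag{3.3}$$

**Theorem 3.1** (Optimality forces additivity)**.** *Fix $k\ge2$ and $\lambda>0$, and suppose Assumption 3.1 holds. Every sequence of models with $J_\lambda\le\inf J_\lambda+o(\log N)$ is efficient. Every efficient sequence satisfies the following.*

*(a) There are $C,\lambda_0>0$, depending only on $k$ and the law of $\xi$, such that for $\lambda\le\lambda_0$,*

$$\limsup_{N\to\infty}\,(\mathcal I_{\rm all}+\mathcal C)\le C\lambda^{1/8}.$$

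*(b) If $\xi$ is Gaussian and $n/\log N\to\infty$, then $\mathcal I_{\rm all}\to0$ and $\mathcal C\to0$ for every $\lambda>0$.*

The constants do not depend on the depth, width or form of the experts or of $\Psi$. Since $\Gamma(R)$ has order $\log N$, the tolerance $o(\log N)$ means that the model gives up a vanishing fraction of the achievable gain.

The proof of (a) and (b) uses $N$ only to bound the number of values of each $Z_i$. They therefore have a second reading with a fixed number of experts and token-level routing. Let $k$ count all experts, fix the gates and $\Psi$ in advance, and let $Z_i$ be the trained parameters of expert $i$, stored in $P$ nats. With $P$ in place of $\log N$, both parts hold for any training algorithm that attains (3.3) on a random teacher.

### 3.2 Interaction Costs Norm When Routes Recombine

The main step does not involve teachers. Consider any random route with finitely many values and any fixed function $\bar T$. Put

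$$f=\Psi(h)-\bar T,\qquad v_A=\Psi(h)-\Psi(h-g_A).$$

Dependence within the route is measured by its dual total correlation $\tau=H(Z)-\sum_iH(Z_i\mid Z_{-i})$, where $Z_{-i}$ omits coordinate $i$. Define

$$\beta=\sup\big\{\|\mathbb E[f\mid W]\|:\ I(Z;W)\le\tau+\log2\big\}.$$

Thus $\beta$ is small when the information shared among routing choices is too little to predict the output.

**Theorem 3.2** (Rigidity)**.** *If $L\le1$, then $\mathcal E\ge(\|f\|-\beta)^2$. Suppose also that $\mathcal E\le(1+\varepsilon)\|f\|^2$ and $\beta\le\varepsilon\|f\|$, with $\varepsilon\le1$. Then for all $A\subseteq[k]$ and $i\ne j$,*

$$\Big\|v_A-\sum_{l\in A}v_l\Big\|+\Big\|f-\sum_{l=1}^kv_l\Big\|\le C_k\,\varepsilon^{1/4}\|f\|,$$

$$\mathbb E|\langle v_i,v_j\rangle|+\mathbb E|\langle g_i,g_j\rangle|\le C_k\,\varepsilon^{1/4}\|f\|^2,$$

*where $C_k$ depends only on $k$.*

The first statement is a lower bound on the norm that any downstream network needs. The second says that a network close to this bound acts on the contributions almost like a linear isometry. For an efficient model, the loss makes $\beta$ small and the penalty keeps $\mathcal E$ near the bound.

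### 3.3 Neither Ingredient Suffices Alone

**Proposition 3.3.** *Let $k\ge2$.*

*(a) Under Assumption 3.1 with $\lambda=0$, there are models within $o(\log N)$ of the optimal loss that have $\mathcal C=0$ and $\mathcal I_{\rm all}=(k-1)/k$.*

*(b) Let $T=\pm T_0\ne0$ with equal probabilities, $N\ge2k$ and $\lambda>0$. Every minimizer of $J_\lambda$ has $g_1=\dots=g_k$ and $\mathcal I_{\rm all}=(k-1)/(1+2\lambda)$.*

By (a), a near-optimal loss does not give additivity, even with exactly orthogonal experts. By (b), the penalty on its own favors duplicated experts, which interact strongly. It produces additivity when routing capacity is too scarce to spend on duplicates. Appendix A proves the results of this section.

## 4 AN EXACT RESULT FOR A SINGLE TOP-$k$ LAYER

We now remove the penalty and the downstream network, keep $N$ finite, and route each token separately. The target is $y\sim\mathcal N(0,I_m)$, for example one isometric teacher applied to Gaussian inputs. Expert $i$ writes into a trainable $r$-dimensional subspace $V_i\subset\mathbb R^m$, the range of its down-projection. Let $P_i$ be the orthogonal projection onto $V_i$. The selected set $S(y)$, of size $k$, and the gated contributions $g_i(y)\in V_i$ are arbitrary measurable functions. In this section $|\cdot|$ is the Euclidean norm, and the loss is

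$$\mathcal L=\tfrac12\,\mathbb E\Big|y-\sum_{i\in S(y)}g_i(y)\Big|^2 .$$

### 4.1 Loss Minimization Alone Yields Orthogonal Outputs

Let $\Phi^*$ be the expected sum of the $k$ largest of $N$ independent $\chi^2_r$ variables. Orthogonal experts attain the loss $\mathcal L^*=(m-\Phi^*)/2$.

**Theorem 4.1** (Exact orthogonality at every global minimum)**.** *There is an absolute constant $C$ such that, if $1\le k<N$, $r\ge N^C$ and $m\ge Nr$, then every layer satisfies*

$$\mathcal L\ \ge\ \mathcal L^*+\frac{1}{N^C\sqrt r}\sum_{i\ne j}\operatorname{tr}(P_iP_j). \tag{4.1}$$

*Hence every global minimizer has mutually orthogonal output spaces. Almost surely it selects the $k$ largest values of $|P_iy|$, the selected experts output $g_i=P_iy$, and knockouts of every order are exactly additive on the token.*

Overlap makes the gains of competing routes more correlated, which leaves the router less to choose from. The optimal layer is therefore orthogonal even though the data single out no direction. Its router ranks experts by output norm, a tendency that Lo et al. (2025) observe in language models.

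### 4.2 Narrow Experts Can Gain from Overlap

**Proposition 4.2.** *For $N=m=3$, $k=2$ and $r=1$, orthogonal experts have $2\mathcal L^*=1-(6-2\sqrt3)/\pi\approx0.193$. Nearly parallel experts achieve $2\mathcal L$ arbitrarily close to $1-3\sqrt3/(2\pi)\approx0.173$.*

Some condition on width is thus necessary. The example uses a planar configuration familiar from the study of Gaussian minima (Litvak, 2018). Appendix B proves both results of this section.

## 5 CONCLUSION

Additivity need not be inherited from orthogonal teachers. When routing capacity is scarce and contributions are kept small, it holds for every near-optimal model, through any downstream network and for all knockouts at once. For a single layer of wide experts with isotropic targets, the loss alone makes it exact.

Theorem 3.1 is asymptotic, and Theorem 4.1 requires isotropy and a large width, so neither gives numerical predictions for current language models. Cross-entropy loss, training dynamics and the observed decline of interaction with depth remain open.

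## REFERENCES

Anonymous. On the additivity of expert contributions in mixture-of-experts models. Submitted to ICLR 2027, 2026.

T. Austin. Measure concentration and the weak Pinsker property. *Publ. Math. IHÉS*, 2018.

T. Berger. *Rate Distortion Theory*. Prentice-Hall, 1971.

A. Candocia, A. Varma, and M. Davenport. Provably learning mixtures of linear experts. arXiv:2611.05184, 2026.

S. Chatterjee. An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424, 2005.

Z. Chen, Y. Deng, Y. Wu, Q. Gu, and Y. Li. Towards understanding the mixture-of-experts layer in deep learning. *NeurIPS*, 2022.

B. Efron and C. Stein. The jackknife estimate of variance. *Ann. Statist.*, 1981.

H. Guo et al. Advancing expert specialization for better MoE. *NeurIPS*, 2025.

T. S. Han. Nonnegative entropy measures of multivariate symmetric correlations. *Information and Control*, 1978.

Z. Huang, H. Wu, and J. Zhang. Quality-constrained routing over a fixed pool of quantized mixture-of-experts instances. arXiv:2609.12550, 2026.

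R. Kawata et al. Mixture of experts provably detect and learn the latent cluster structure in gradient-based learning. *ICML*, 2025.

A. E. Litvak. Around the simplex mean width conjecture. In *Analytic Aspects of Convexity*. Springer, 2018.

K. M. Lo et al. A closer look into mixture-of-experts in large language models. *Findings of NAACL*, 2025.

D. G. Mixon, H. Parshall, and J. Pi. Neural collapse with unconstrained features. *Sampling Theory, Signal Processing, and Data Analysis*, 2022.

I. Nourdin, G. Peccati, and F. Viens. Comparison inequalities on Wiener space. *Stochastic Process. Appl.*, 2014.

F. Qiao and M. Mahdavi. Collaboration through diversity and specialization via orthogonality for improved LoRA-based MoE. arXiv:2611.36481, 2026.

T. Royen. A simple proof of the Gaussian correlation conjecture extended to multivariate gamma distributions. *Far East J. Theor. Stat.*, 2014.

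P. Sen. Achieving the Han–Kobayashi inner bound for the quantum interference channel. *ISIT*, 2012.

Y. Su and Y. Liu. Towards a unified theory of MoE: Variational inference, entropy, and orthogonality. arXiv:2601.03577, 2026.

H. Tian, B. Xu, and S. Li. Beyond geometric complementarity: Coherent overlap in sparse mixture-of-experts routing. arXiv:2607.28308, 2026.

A. M. Tseng et al. Higher-order pruning of experts in mixture-of-experts language models. arXiv:2609.18916, 2026.

R. Venkataramanan, A. Joseph, and S. Tatikonda. Lossy compression via sparse linear regression: Performance under minimum-distance encoding. *IEEE Trans. Inf. Theory*, 2014.

S. Verdú and T. Weissman. The information lost in erasures. *IEEE Trans. Inf. Theory*, 2008.

K. Visweswariah, S. R. Kulkarni, and S. Verdú. Source codes as random number generators. *IEEE Trans. Inf. Theory*, 1998.

# APPENDIX

Appendices A and B state their supporting lemmas and then prove the main results. Appendix C proves the lemmas. We use the Sudakov–Fernique inequality in the following form (Chatterjee, 2005). If finite Gaussian vectors $X,X'$ have equal means and $\operatorname{Var}(X_a-X_b)\le\operatorname{Var}(X'_a-X'_b)$ for all $a,b$, then $\mathbb E\max X\le\mathbb E\max X'$.

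## A THEORY OF THE MODEL WITH A DOWNSTREAM NETWORK

### A.1 Notation

On functions of $Z$, let $\Pi_i=\mathbb E[\,\cdot\mid Z_{-i}]$ and $D_i=\mathrm{Id}-\Pi_i$. These are complementary orthogonal projections. To *resample* coordinate $i$ is to redraw it from its conditional law given the other coordinates. The resulting pair $(Z,Z')$ is exchangeable, and every function $u$ satisfies

$$\mathbb E|u(Z)-u(Z')|^2=2\|D_iu\|^2. \tag{A.1}$$

A *sweep* $Z^0=Z,Z^1,\dots,Z^k$ resamples each coordinate once, in a fixed order. Each $Z^l$ has the law of $Z$.

### A.2 Supporting Lemmas

**Lemma A.1** (Value of information)**.** *Under Assumption 3.1, there are $\kappa,\kappa_0>0$, depending only on $k$ and the law of $\xi$, with the following properties.*

*(i) $\|\mathbb E[Y\mid W]\|^2\le\Gamma(I(Y;W))$ for every random variable $W$.*

*(ii) $\Gamma$ is nondecreasing and $\kappa$-Lipschitz, $\Gamma(0)=0$, and $\Gamma(R)-\Gamma(t)\ge\kappa_0(R-t)$ for $0\le t\le R$.*

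*(iii) For every $\lambda\ge0$, there is an efficient sequence with constant gates and $\Psi(h)=\bar T+h$.*

**Lemma A.2** (One sweep)**.** *Sweep in the order $1,\dots,k$. Let $M=\Pi_k\cdots\Pi_1$, $d_0=0$ and $d_j=f-\Pi_j\cdots\Pi_1f$. Then $I(Z^0;Z^k)=\tau$, $\|Mf\|\le\beta$, and*

$$f-Mf=\sum_j(D_jf-D_jd_{j-1}),\qquad \|f-Mf\|^2=\sum_j\big(\|D_jf\|^2-\|D_jd_{j-1}\|^2\big). \tag{A.2}$$

*The same holds for every order of the coordinates.*

### A.3 Proof of Theorem 3.2

*Proof.* The case $f=0$ is immediate, so scale to $\|f\|=1$. Implied constants depend only on $k$. Put $u_i=D_if$ and $u_A=\sum_{i\in A}u_i$.

**Step 1. Account for the norm.** Resampling $Z_i$ changes $h$ only through $g_i$. Since $L\le1$, (A.1) gives $\|u_i\|\le\|D_ig_i\|$. By (A.2),

$$\mathcal E-\|f-Mf\|^2=\sum_i\|\Pi_ig_i\|^2+\sum_i\big(\|D_ig_i\|^2-\|u_i\|^2\big)+\sum_j\|D_jd_{j-1}\|^2. \tag{A.3}$$

Every term on the right is nonnegative, and $\|f-Mf\|\ge1-\beta\ge0$. This proves the first claim.

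Under the remaining hypotheses, the left side of (A.3) is at most $3\varepsilon$, for every order. If the order begins with $i,j$, the last sum contains $\|D_ju_i\|^2$. Using also the first identity in (A.2), we obtain, for $i\ne j$,

$$\|\Pi_ig_i\|+\|D_ju_i\|+\|f-u_{[k]}\|=O(\sqrt\varepsilon),\qquad \|g_i\|^2-\|u_i\|^2=O(\varepsilon). \tag{A.4}$$

**Step 2. Determine the knocked-out outputs.** For $i\ne j$, the contribution $g_j$ is a function of $Z_{-i}$. Hence $\mathbb E\langle g_i,g_j\rangle=\mathbb E\langle\Pi_ig_i,g_j\rangle=O(\sqrt\varepsilon)$. Likewise $\mathbb E\langle u_i,u_j\rangle=\mathbb E\langle D_ju_i,u_j\rangle=O(\sqrt\varepsilon)$. So $\|g_A\|^2$ and $\|u_A\|^2$ both equal $\sum_{i\in A}\|u_i\|^2+O(\sqrt\varepsilon)$.

For $i\in A$, the output $\Psi(h-g_A)$ is a function of $Z_{-i}$. Thus $D_iv_A=u_i$ and $\mathbb E\langle v_A,u_i\rangle=\|u_i\|^2$. The Lipschitz bound gives $|v_A|\le|g_A|$, so

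$$\|v_A-u_A\|^2\le\|g_A\|^2-2\sum_{i\in A}\|u_i\|^2+\|u_A\|^2=O(\sqrt\varepsilon). \tag{A.5}$$

Applying this to $A$ and to singletons, together with (A.4), proves the first displayed bound of the theorem.

**Step 3. Obtain orthogonality within domains.** Sweep with coordinate $i$ first. By (A.1) and (A.4), $u_j(Z^1)$ is within $O(\sqrt\varepsilon)$ of $u_j(Z^0)$ in norm. The later steps resample coordinates other than $i$, so $u_i(Z^1)$ is within $O(\sqrt\varepsilon)$ of $u_i(Z^k)$.

Resample coordinate $i$ once more to get $Z^{k+1}$. Then $u_i(Z^k)=f(Z^k)-\mathbb E[f(Z^{k+1})\mid Z^0,\dots,Z^k]$, and Jensen's inequality gives

$$\mathbb E|\langle u_i,u_j\rangle|\le\sum_{l\in\{k,k+1\}}\mathbb E\big|\langle f(Z^l),u_j(Z^0)\rangle\big|+O(\sqrt\varepsilon).$$

For each $l$, let $W$ consist of $Z^0$ and the sign $\pm1$ of this inner product. Lemma A.2 and data processing give $I(Z^l;W)\le\tau+\log2$. Conditioning on $W$ bounds the term by $\beta\|u_j\|$. Hence $\mathbb E|\langle u_i,u_j\rangle|=O(\sqrt\varepsilon)$, and (A.5) gives $\mathbb E|\langle v_i,v_j\rangle|=O(\varepsilon^{1/4})$.

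**Step 4. Return to the contributions.** The variable $|g_A|^2-|v_A|^2$ is nonnegative, and by Step 2 its mean is $O(\varepsilon^{1/4})$. Polarizing with $A=\{i\},\{j\},\{i,j\}$ gives $\mathbb E|\langle g_i,g_j\rangle-\langle v_i,v_j\rangle|=O(\varepsilon^{1/4})$. □

### A.4 Proof of Theorem 3.1

*Proof.* Near-minimizers are efficient by Lemma A.1(iii). Consider any efficient sequence. A constant prediction has $J_\lambda\ge\|Y\|^2$, while $\Gamma(R)\ge\kappa_0R$, so $L>0$ for large $N$. Rescale the experts and the argument of $\Psi$ so that $L=1$. This leaves $J_\lambda$, $\mathcal I_{\rm all}$ and $\mathcal C$ unchanged. In part (a) take $\lambda\le1$. In part (b) implied constants may depend on $\lambda$.

**Step 1. Decompose the objective.** Put $\mu=1+\lambda$, $\hat Y=\mathbb E[Y\mid Z]$ and $\bar R=k\log(N|\mathcal G|)=R+o(R)$. Define

$$a=\frac{\Gamma(R)-\|\hat Y\|^2}{R},\qquad e=\frac{\|f-\hat Y/\mu\|^2}{R}.$$

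Lemma A.1 gives $\|\hat Y\|^2\le\Gamma(H(Z))\le\Gamma(\bar R)$, so $a\ge-o(1)$. Completing the square,

$$J_\lambda=\|Y\|^2-\|\hat Y\|^2/\mu+\mu eR+\lambda(\mathcal E-\|f\|^2).$$

Efficiency therefore reads

$$a/\mu+\mu e+\lambda(\mathcal E-\|f\|^2)/R\le o(1). \tag{A.6}$$

In particular, $\mathcal E\le\|f\|^2+o(R)$.

**Step 2. Bound $\alpha=\max(a,0)+e$.** For large $N$, efficiency gives $\|Y-f\|\le\|Y\|$. This is equivalent to $\|\hat Y-f\|\le\|\hat Y\|$, so $\|f\|^2\le4\kappa\bar R$. Then (A.6) gives $\alpha\le O(\lambda)+o(1)$, which is the bound we use for part (a).

For part (b), let $\sigma^2$ be the largest eigenvalue of $\operatorname{Cov}(\xi)$, and let $\zeta$ be a standard Gaussian vector in the span of the experts. Index two processes by the routes of positive probability:

$$2\langle Y,f\rangle-\mu\sum_i|g_i|^2\qquad\text{and}\qquad 2\sigma\langle\zeta,h\rangle-\mu\sum_i|g_i|^2 .$$

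Their means agree, and the first has smaller increments because $L=1$. The second is at most $(\sigma^2/\mu)\sum_i\langle\zeta,g_i/|g_i|\rangle^2$, omitting zero contributions. The expected maximum of $N^{1+o(1)}$ squared standard Gaussians is at most $(2+o(1))\log N$. Sudakov–Fernique thus gives

$$B_2:=2\,\mathbb E\langle Y,f\rangle-\mu\mathcal E\le\frac{(2\sigma^2+o(1))R}{\mu}\le\frac{\Gamma(R)+o(R)}{\mu}.$$

The last step uses $\Gamma(R)\ge n\sigma^2(1-\exp(-2R/n))$, which is the scalar Gaussian distortion–rate formula applied to the top principal component of $\xi$. Also

$$B_1:=2\,\mathbb E\langle Y,f\rangle-\mu\|f\|^2=\frac{\Gamma(R)-aR}{\mu}-\mu eR .$$

Since $(B_1+\lambda B_2)/\mu=\|Y\|^2-J_\lambda\ge\Gamma(R)/\mu-o(R)$, we get $\alpha=o(1)$.

**Step 3. Show that routes recombine.** From $\Gamma(H(Z))\ge\Gamma(R)-aR$ and Lemma A.1(ii), we have $H(Z)\ge R-\alpha R/\kappa_0$. Since $H(Z_{-i})\le(k-1)\bar R/k$,

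$$\tau=\sum_iH(Z_{-i})-(k-1)H(Z)\le(k-1)(\bar R-H(Z))\le(O(\alpha)+o(1))R.$$

Any $W$ in the definition of $\beta$ can be generated from $Z$ with fresh randomness. Then $\mathbb E[\hat Y\mid W]=\mathbb E[Y\mid W]$ and $I(Y;W)\le I(Z;W)$. Hence

$$\beta\le\sqrt{eR}+\sqrt{\kappa(\tau+\log2)}\le(O(\sqrt\alpha)+o(1))\sqrt R.$$

Moreover $\|f\|\ge(\sqrt{\kappa_0-\alpha}/\mu-\sqrt\alpha)\sqrt R$ once $\alpha<\kappa_0$. For small $\alpha$, therefore, $\|f\|^2$ has order $R$, and Theorem 3.2 applies with $\varepsilon=C\sqrt\alpha+o(1)$. This gives $\mathcal C=O(\varepsilon^{1/4})$.

**Step 4. Pass from outputs to the loss.** We have $\delta_A=\langle Y-f,v_A\rangle+\frac12|v_A|^2$. With $w_A=v_A-\sum_{i\in A}v_i$,

$$\delta_A-\sum_{i\in A}\delta_i=\langle Y,w_A\rangle-\langle f,w_A\rangle+\tfrac12\Big(|v_A|^2-\sum_{i\in A}|v_i|^2\Big).$$

By Theorem 3.2, the last two terms have mean absolute value $O(\varepsilon^{1/4}R)$. For the first, condition on $Z$ and the sign of $\langle Y,w_A\rangle$. Lemma A.1 gives

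$$\mathbb E|\langle Y,w_A\rangle|\le\sqrt{\kappa(\bar R+\log2)}\,\|w_A\|=O(\varepsilon^{1/4}R).$$

Summing over the $2^k$ sets $A$ bounds the numerator of $\mathcal I_{\rm all}$ by $O(\varepsilon^{1/4}R)$. Since $\|\hat Y-f-\lambda f\|=\mu\sqrt{eR}$, the denominator is at least

$$\mathbb E\sum_i\delta_i=\mathbb E\Big\langle\hat Y-f,\sum_iv_i\Big\rangle+\tfrac12\sum_i\|v_i\|^2=\big(\lambda+\tfrac12+O(\varepsilon^{1/4})\big)\|f\|^2 .$$

Thus $\mathcal I_{\rm all}+\mathcal C=O(\alpha^{1/8})+o(1)$ for small $\alpha$, and Step 2 gives both parts. □

### A.5 Proof of Proposition 3.3

*Proof.* (a) By Lemma A.1, every model has $J_0\ge\|Y\|^2-\Gamma(R)-o(R)$, and the models of part (iii) attain this bound. Keep their routers and replace the experts by orthonormal functions. Distinct sets of experts now have distinct sums. We may therefore let $\Psi$ return the original prediction on complete routes and $\bar T$ on incomplete ones. The loss is unchanged. On each domain, $\delta_A$ is the same for all nonempty $A$, and its mean over domains is positive for large $N$. Hence $\mathcal I_{\rm all}=(k-1)/k$.

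(b) Take $\bar T=0$. Since $\operatorname{Var}f\le L^2\operatorname{Var}h\le L^2\|h\|^2\le kL^2\mathcal E$,

$$J_\lambda\ge\|T-f\|^2+(\lambda/k)\operatorname{Var}f.$$

The right side is minimized only by $f=T/(1+\lambda/k)$, and $k$ identical experts for each sign attain this minimum. So every minimizer has this $f$ and attains equality throughout. Rescale to $L=1$. Equality forces $g_i=h/k$ and $\mathbb Eh=0$, and it makes $\Psi$ an isometry on the support of $h$. Thus $h$ takes two opposite values and $|h|=|f|$.

For $t=1-|A|/k$, the point $\Psi(th)$ is within $(1-t)|f|$ of $f$ and within $(1+t)|f|$ of $-f$, so it equals $tf$. Therefore $\delta_A=(\lambda|A|+|A|^2/2)|f|^2/k^2$, which gives the stated ratio. □

## B THEORY OF THE SINGLE LAYER

### B.1 Reduction and Notation

Here and in the proofs of Lemmas B.1–B.3, $O(\cdot)$ hides a factor $N^C$, where $C$ is an absolute constant that may change between lines. Let $P_S$ project onto $\sum_{i\in S}V_i$. Unless stated otherwise, $S$ and $S'$ have size $k$. Write $S\sim S'$ if $|S\cap S'|=k-1$. Define

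$$q_S=\frac{|P_Sy|^2-kr}{\sqrt{2r}},\qquad \nu=\frac{\Phi^*-kr}{\sqrt{2r}},\qquad \rho^2=\frac1r\sum_{i\ne j}\operatorname{tr}(P_iP_j),$$

$$K_{SS'}=\frac{\operatorname{tr}(P_SP_{S'})}{r}-|S\cap S'|,\qquad \Xi=\operatorname*{avg}_{S\sim S'}K_{SS'} .$$

Since $2\mathcal L\ge m-\mathbb E\max_S|P_Sy|^2$, inequality (4.1) follows from

$$\mathbb E\max_Sq_S\le\nu-N^{-C}\rho^2. \tag{B.1}$$

The left side is lower semicontinuous in the subspaces. Indeed, if $U_S$ collects bases of the $V_i$ with $i\in S$, then $|P_Sy|^2=\sup_c(2y^\top U_Sc-|U_Sc|^2)$, and Fatou's lemma applies. The right side is continuous. We may therefore assume that the $V_i$ are linearly independent, and restrict to their span $\mathbb R^{Nr}$.

We use the standard bound $\|y^\top By-\operatorname{tr}B\|_{L^s}\le Cs\|B\|_F$ for $s\ge2$. With $s=3N$, it shows that the largest absolute value of at most $N^24^N$ centered quadratic forms has $L^3$ norm $O(\max\|B\|_F)$. We call this the *maximal bound*.

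### B.2 Supporting Lemmas

**Lemma B.1** (Geometry of routes)**.** *All $K_{SS'}$ are nonnegative, and $\rho^2=O(\Xi)$. There are mutually orthogonal rank-$r$ projections $Q_1,\dots,Q_N$ such that $B_S=P_S-\sum_{i\in S}Q_i$ satisfies $\|B_S\|_F=O(\rho\sqrt r)$.*

**Lemma B.2** (Perturbed top-$k$ sums)**.** *Let $X_1,\dots,X_N$ be independent, and either all standard Gaussian or all standardized $\chi^2_r$ with $r\ge6$. Put $X_S=\sum_{i\in S}X_i$, $\nu_X=\mathbb E\max_SX_S$ and $X_*=\max_i|X_i|$. Let $\mathrm{gap}$ be the difference between the $k$-th and $(k+1)$-th largest $X_i$.*

*(i) $c\le\nu_X\le N$ for an absolute constant $c>0$.*

*(ii) $\mathbb P(\mathrm{gap}\le t,\ X_*\ge j-1)=O(tj^{-4})$ for all $t\ge0$ and $j\ge1$.*

*(iii) For any numbers $H_S$ with $|H_S|\le w$,*

$$\mathbb E\max_S(X_S+H_S)\le\nu_X+\operatorname*{avg}_SH_S+\frac\varphi4\operatorname*{avg}_{S\sim S'}(H_S-H_{S'})^2+O(w^3).$$

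*Here $\varphi\ge0$ equals $\nu_X$ in the Gaussian case and $\nu_X+O(r^{-1/2})$ in the $\chi^2$ case.*

**Lemma B.3** (Gaussian approximation)**.** *If $(G_S)$ is centered Gaussian with covariance $\operatorname{tr}(P_SP_{S'})/r$, then $|\mathbb E\max_Sq_S-\mathbb E\max_SG_S|=O(r^{-1/4})$.*

### B.3 Proof of Theorem 4.1

The error in Lemma B.3 does not vanish as $\rho\to0$, so that lemma cannot give exact orthogonality. Steps 1–3 treat $\rho\le1$ directly, with every error proportional to $\rho^2$. Step 4 treats configurations far from orthogonal.

*Proof.* **Step 1. Separate lengths from directions.** Put $y_a=Q_ay$, $X_a=(|y_a|^2-r)/\sqrt{2r}$, $\theta_a=\sqrt r\,y_a/|y_a|$ and $\theta=\sum_a\theta_a$. The $X_a$ and $\theta_a$ are all independent, and $\nu_X=\nu$. Write

$$q_S=X_S+H_S+\eta_S,\qquad H_S=\frac{\theta^\top B_S\theta}{\sqrt{2r}},\qquad \eta_S=\frac{y^\top B_Sy-\theta^\top B_S\theta}{\sqrt{2r}}.$$

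Let $b_{S,a}=\operatorname{tr}(B_SQ_a)/r$. These numbers are nonpositive for $a\in S$ and nonnegative otherwise, and

$$-\sum_{a\in S}b_{S,a}=\sum_{a\notin S}b_{S,a}=\frac{\|B_S\|_F^2}{2r}=:\ell_S=O(\rho^2).$$

In particular $\mathbb EH_S=0$. Define

$$w=\max_S\frac1{\sqrt{2r}}\sum_{a,a'}\big|\theta_a^\top B_S\theta_{a'}-\mathbb E\,\theta_a^\top B_S\theta_{a'}\big|.$$

Each $\theta_a^\top B_S\theta_{a'}$ is a constant in $[1,\pi/2]$ times $\mathbb E[y_a^\top B_Sy_{a'}\mid\theta]$. Jensen's inequality and the maximal bound give $\|w\|_{L^3}=O(\rho)$. We have $|H_S|\le w$. Since $\big||y_a||y_{a'}|/r-1\big|\le\sqrt{2/r}\,X_*$, also

$$|\eta_S|\le X_*v,\qquad v=\sqrt{2/r}\,w+2\max_S\ell_S,\qquad \|v\|_{L^2}=O\big(\rho(r^{-1/2}+\rho)\big).$$

**Step 2. Evaluate the dependent term.** Let $S^*$ maximize $X_S$. If $\mathrm{gap}>2w+2X_*v$, then $S^*$ maximizes both $q_S$ and $X_S+H_S$. Hence

$$\max_Sq_S\le\max_S(X_S+H_S)+\eta_{S^*}+2X_*v\,\mathbf 1\{\mathrm{gap}\le2w+2X_*v\}. \tag{B.2}$$

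Condition on $\theta$, split according to $j-1\le X_*<j$, and apply Lemma B.2(ii). The last term has conditional mean $O(v(w+v))$, so its mean is $O(\rho^2(r^{-1/2}+\rho))$.

Next, $\mathbb E[\eta_S\mid X]=\sum_aX_ab_{S,a}$. Given $S^*=S$, the mean of $X_a$ is $\nu/k$ for $a\in S$ and $-\nu/(N-k)$ otherwise. Therefore

$$\mathbb E\,\eta_{S^*}=-\nu\bar b,\qquad \bar b=\Big(\frac1k+\frac1{N-k}\Big)\operatorname*{avg}_S\ell_S=O(\rho^2).$$

**Step 3. Cancel the leading terms.** For $S=J\cup\{i\}$ and $S'=J\cup\{j\}$, we have $P_S-P_{S'}=Q_i-Q_j+B_S-B_{S'}$. Taking squared norms and dividing by $r$,

$$2-2K_{SS'}=2+2(b_{S,i}-b_{S,j})+2(b_{S',j}-b_{S',i})+\|B_S-B_{S'}\|_F^2/r .$$

Each bracket averages to $-\bar b$, so the last term averages to $4\bar b-2\Xi$.

For symmetric $B$, we have $\operatorname{Var}(\theta^\top B\theta)\le2\|B\|_F^2$. To see this, note that the terms $\theta_a^\top B\theta_{a'}$ with $a\le a'$ are uncorrelated. Those with $a<a'$ have the same variance as for $y$, and those with $a=a'$ are conditional expectations of the corresponding terms for $y$. Thus $\operatorname{avg}_{S\sim S'}\mathbb E(H_S-H_{S'})^2\le4\bar b-2\Xi$.

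Apply Lemma B.2(iii) conditionally on $\theta$ and insert the result in (B.2):

$$\begin{aligned}\mathbb E\max_Sq_S&\le\nu-\nu\bar b+\frac\varphi4(4\bar b-2\Xi)+O\big(\rho^2(r^{-1/2}+\rho)\big)\\&=\nu-\frac{\nu\,\Xi}2+O\big(\rho^2(r^{-1/2}+\rho)\big).\end{aligned}$$

By Lemmas B.1 and B.2(i), $\nu\Xi\ge N^{-C}\rho^2$. So there is an absolute $C_1$ such that (B.1) holds whenever $\rho\le N^{-C_1}$ and $r\ge N^{2C_1}$.

**Step 4. Exclude distant configurations.** Let $\rho>N^{-C_1}$, so that $N^{-C}\le\Xi\le1$. Take $G$ from Lemma B.3. Now let the $X_i$ be standard Gaussians independent of $G$. Lemma B.3 for orthogonal experts gives $\nu_X=\nu+O(r^{-1/4})$. We have

$$\mathbb E(G_S-G_{S'})^2=\mathbb E(X_S-X_{S'})^2-2K_{SS'} .$$

Since $K_{SS'}\ge0$, the process $\sqrt{1+t}\,G_S$ has smaller increments than $X_S+\sqrt t\,G_S$. For $0<t\le1$, Sudakov–Fernique and Lemma B.2(iii), applied conditionally on $G$, give

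$$\sqrt{1+t}\;\mathbb E\max_SG_S\le\nu_X+\frac{\nu_Xt}{2}(1-\Xi)+O(t^{3/2}).$$

Hence $\mathbb E\max_SG_S\le\nu_X-\nu_Xt\,\Xi/2+O(t^{3/2})$. Taking $t=N^{-C_2}$ with $C_2$ large makes this at most $\nu_X-N^{-C_3}$. By Lemma B.3,

$$\mathbb E\max_Sq_S\le\nu-N^{-C_3}+O(r^{-1/4}).$$

As $\rho\le N$, this proves (B.1) when $r$ exceeds a large enough power of $N$.

**Step 5. Describe the minimizers.** The value $\mathcal L^*$ is attained, so (4.1) forces $P_iP_j=0$ for $i\ne j$ at every minimizer. For orthogonal spaces, the best approximation of $y$ keeps the $k$ largest components $P_iy$, and a minimizer must use it almost surely. The residual is orthogonal to the kept components. Deleting any set $A$ of them therefore raises the loss by $\frac12\sum_{i\in A}|P_iy|^2$. □

### B.4 Proof of Proposition 4.2

*Proof.* Let $p$ and $F$ be the density and distribution function of $\chi^2_1$. Then $\int_t^\infty(u-1)p(u)\,du=2tp(t)$. A coordinate is selected when it exceeds the minimum of the other two, which has density $2p(1-F)$. Hence

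$$\Phi^*-2=12\int_0^\infty tp(t)^2(1-F(t))\,dt=\frac6\pi\int_0^\infty e^{-t}(1-F(t))\,dt=\frac6\pi\Big(1-\frac1{\sqrt3}\Big).$$

This gives the stated $\mathcal L^*$.

Now let $V_i$ be spanned by $(\epsilon b_i,1)$, where $b_1,b_2,b_3\in\mathbb R^2$ form a centered equilateral triangle. As $\epsilon\to0$, the three planes $V_i+V_j$ converge to vertical planes at angles of $60^\circ$. The squared distance from $y$ to the nearest one is $(y_1^2+y_2^2)\sin^2\psi$, where $\psi$ is uniform on $[0,\pi/6]$ and independent of $y_1^2+y_2^2$. Its mean is $1-3\sqrt3/(2\pi)$. Dominated convergence completes the proof. □

## C PROOFS OF THE SUPPORTING LEMMAS

### C.1 Proof of Lemma A.1

*Proof.* We use three standard facts for a centered source with finite variance (Berger, 1971).

- $\mathsf D$ is convex and nonincreasing, starts at $\mathbb E|\xi|^2$, and tends to zero.
- An estimate that has mutual information $t$ with $n$ independent copies of $\xi$ has squared error at least $n\mathsf D(t/n)$.
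- For each $b>0$, some codebook with at most $e^{bl}$ words encodes $l$ copies with squared error at most $l(\mathsf D(b)+o(1))$ as $l\to\infty$.

**Step 1. Parts (i) and (ii).** The second fact, applied to $\mathbb E[Y\mid W]$, gives (i). Put $\gamma(b)=\mathbb E|\xi|^2-\mathsf D(b)$, which is concave with $\gamma(0)=0$. Choose $\kappa$ such that $\log\mathbb Ee^{v^\top\xi}\le\kappa|v|^2/4$ for all $v$. The variational formula for relative entropy gives

$$v^\top\mathbb E[\xi\mid W]\le\mathrm{KL}(P_{\xi\mid W}\,\|\,P_\xi)+\kappa|v|^2/4.$$

Optimizing over $v$ and averaging yields $\mathbb E|\mathbb E[\xi\mid W]|^2\le\kappa I(\xi;W)$. So $\gamma(b)\le\kappa b$, and by concavity $\gamma$ and $\Gamma$ are $\kappa$-Lipschitz.

Since $\xi$ has no atoms, $I(\xi;\xi)=\infty$. Weak lower semicontinuity of mutual information then gives $\mathsf D(b)>0$ for all finite $b$. A positive convex function tending to zero is strictly decreasing. As $R/n\le k$, we may take $\kappa_0=\gamma(k+1)-\gamma(k)$.

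**Step 2. Part (iii).** Choose $k$ disjoint groups of $l$ skills, and encode each group with at most $\lfloor N/k\rfloor$ words. Replace every word by the conditional mean of its cell, which does not increase the error. Use these means as experts, scaled so that each contribution is the conditional mean divided by $1+\lambda$. The contributions are orthogonal, so $J_\lambda=\|Y\|^2-\Lambda/(1+\lambda)$, where $\Lambda$ is the total error reduction of the $k$ codes.

It remains to achieve $\Lambda\ge\Gamma(R)-o(R)$. It suffices to do so along subsequences with $R/n\to b\in[0,k]$.

If $b>0$, take $l=\lfloor n/k\rfloor$ and any rate $b'\in(0,b)$. For large $N$ the codebooks fit, and $\Lambda/R\ge\gamma(b')/b-o(1)$. Let $b'\uparrow b$, and note that $\Gamma(R)/R\to\gamma(b)/b$.

If $b=0$, take any $b'>0$ and $l=\lfloor\log\lfloor N/k\rfloor/b'\rfloor$. For large $N$ we have $kl\le n$, and $\Lambda/R\ge\gamma(b')/b'-o(1)$. Let $b'\downarrow0$, and note that $\Gamma(R)/R\le\gamma'(0)$ by concavity. □

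### C.2 Proof of Lemma A.2

*Proof.* The newly drawn coordinates together form $Z^k$. By the chain rule, $H(Z^k\mid Z^0)=\sum_jH(Z_j\mid Z_{-j})$, so $I(Z^0;Z^k)=\tau$. Each resampling step is reversible, so $\mathbb E[f(Z^0)\mid Z^k]=(Mf)(Z^k)$. Hence $\|Mf\|\le\beta$.

From the definition,

$$d_j=D_jf+\Pi_jd_{j-1}=d_{j-1}+D_jf-D_jd_{j-1}.$$

The two terms of the middle expression are orthogonal, so $\|d_j\|^2=\|d_{j-1}\|^2+\|D_jf\|^2-\|D_jd_{j-1}\|^2$. Summing both recursions gives (A.2). □

### C.3 Proof of Lemma B.1

*Proof.* With $J=S\cap S'$, we have $rK_{SS'}=\operatorname{tr}((P_S-P_J)(P_{S'}-P_J))\ge0$.

Let $A_1,\dots,A_l$ project onto linearly independent subspaces, and let $A$ project onto their sum. On that sum, $\sum_iA_i$ has the same eigenvalues as the Gram matrix of the concatenated orthonormal bases. Therefore

$$\Big\|A-\sum_iA_i\Big\|_F^2=\sum_{i\ne j}\operatorname{tr}(A_iA_j). \tag{C.1}$$

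Fix a set $\Omega$ of $k+1$ experts, and put $A_i=P_\Omega-P_{\Omega\setminus i}$ for $i\in\Omega$. The ranges of the $A_i$ are the blocks of a dual basis. They are independent, they span the range of $P_\Omega$, and those with $j\ne i$ span the range of $P_\Omega-P_i$. Expanding gives $\operatorname{tr}(A_iA_j)=rK_{\Omega\setminus i,\Omega\setminus j}$. Let $t^2$ be the sum of these traces over $i\ne j$.

Applying (C.1) to all the $A_j$, and then to those with $j\ne i$, gives $\|P_i-A_i\|_F\le2t$. Since $P_iA_j=0$ for $j\ne i$,

$$\operatorname{tr}(P_iP_j)=\|P_i(P_j-A_j)\|_F^2\le4t^2 .$$

Averaging over $\Omega$, $i$ and $j$ yields $\rho^2\le4N^2k(k+1)\,\Xi$.

Finally, let $U$ concatenate orthonormal bases $U_i$ of the $V_i$, and let $\tilde U$ be its orthogonal polar factor. Then $\|U-\tilde U\|_F\le\|U^\top U-I\|_F=\rho\sqrt r$. Put $Q_i=\tilde U_i\tilde U_i^\top$, so that $\|P_i-Q_i\|_F\le2\rho\sqrt r$. By (C.1), $\|B_S\|_F\le(2k+1)\rho\sqrt r$. □

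### C.4 Proof of Lemma B.2

*Proof.* Let $p$ and $F$ be the density and distribution function of $X_1$. In both cases the characteristic function is at most $(1+t^2/3)^{-3/2}$ in modulus. So $p$ and $p'$ are bounded by absolute constants. The same is true of $\mathbb EX_1^4$.

**Step 1. Parts (i) and (ii).** Comparing two adjacent sets gives $\nu_X\ge\frac12\mathbb E|X_1-X_2|\ge c$. Also $\nu_X\le\sum_i\mathbb E|X_i|\le N$. For (ii), take a union bound over the events $\{|X_a-X_b|\le t,\ |X_l|\ge j-1\}$ with $a\ne b$. One of $a,b$ differs from $l$. Integrate over that variable first, and then use the fourth moment.

**Step 2. Reduce to two competing sets.** Let $S^\sharp$ be obtained from the maximizer $S^*$ by exchanging the $k$-th and $(k+1)$-th largest variables. The probability that three of the $X_i$ lie in an interval of length $2w$ is $O(w^2)$. Off this event, every set other than $S^*$ and $S^\sharp$ has $X_S<X_{S^*}-2w$. On it, the maximum is at most $X_{S^*}+H_{S^*}+2w$. Hence

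$$\mathbb E\max_S(X_S+H_S)\le\nu_X+\mathbb EH_{S^*}+\mathbb E(H_{S^\sharp}-H_{S^*}-\mathrm{gap})_++O(w^3).$$

The pair $(S^*,S^\sharp)$ is a uniform ordered adjacent pair, independent of the gap. The gap has density

$$\varphi(t)=N(N-1)\binom{N-2}{k-1}\int F(u)^{N-k-1}(1-F(u+t))^{k-1}p(u)\,p(u+t)\,du.$$

Since $1-F$ is nonincreasing, $p'$ is bounded and binomial probabilities are at most one, $\varphi(t)\le\varphi(0)+O(t)$. With $\varphi=\varphi(0)$, this gives $\mathbb E(z-\mathrm{gap})_+\le\varphi z_+^2/2+O(|z|^3)$. Averaging over the two orders of each pair proves the inequality in (iii).

**Step 3. Identify $\varphi$.** Let $\Theta$ be the $k$-th largest of $X_2,\dots,X_N$. Then

$$\varphi=N\,\mathbb E\,p(\Theta),\qquad \nu_X=N\,\mathbb E\int_\Theta^\infty up(u)\,du.$$

The inner integral equals $p(\Theta)$ in the Gaussian case and $(1+\Theta\sqrt{2/r})\,p(\Theta)$ in the $\chi^2$ case. Since $\mathbb E|\Theta|\le N$, the claims about $\varphi$ follow. □

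### C.5 Proof of Lemma B.3

*Proof.* Let $\phi(z)=s^{-1}\log\sum_Se^{sz_S}$. Then $0\le\phi-\max\le N/s$ and $\sum_{S,S'}|\partial_S\partial_{S'}\phi|\le2s$. Take $G$ independent of $y$. Gaussian integration by parts in $y$ and in $G$ gives

$$\frac d{dt}\,\mathbb E\,\phi\big(\sqrt t\,q+\sqrt{1-t}\,G\big)=\frac1{2r}\sum_{S,S'}\mathbb E\Big[\partial_S\partial_{S'}\phi\cdot\big(y^\top P_SP_{S'}y-\operatorname{tr}(P_SP_{S'})\big)\Big].$$

Since $\|P_SP_{S'}\|_F\le\sqrt{kr}$, the maximal bound shows that this derivative is $O(s/\sqrt r)$. Integrating over $t\in[0,1]$ and choosing $s=r^{1/4}$ proves the lemma. □
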